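\documentclass{amsart}
\usepackage{amssymb,amsmath,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\numberwithin{equation}{section}
\newcommand\R{\mathbb{R}}
\newcommand\E{\mathbb{E}}
\newcommand\I{\mathcal I}
\newcommand\A{\mathcal A}
\newcommand\B{\mathcal B}
\newcommand\Od{\mathcal O}
\newcommand\M{\mathcal M}
\newcommand\ip[2]{\langle #1,#2\rangle}
\newcommand\eps{\varepsilon}
\renewcommand{\le}{\leqslant}
\renewcommand{\ge}{\geqslant}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}

\begin{document}

\title[A L\'evy--Khintchine formula for a probabilistic inequality]
{The Inequality $\E\,\psi(X-Y)\le\E\,\psi(X+Y)$:\\ a L\'evy--Khintchine Formula under a Sharp Growth Condition}
\author{Claude}
\date{Autonomous unpublished manuscript}

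\begin{abstract}
Lifshits, Schilling and Tyurin showed that real continuous negative definite functions on $\R^n$ satisfy
$$\E\,\psi(X-Y)\le \E\,\psi(X+Y)$$
for all i.i.d.\ $X,Y$, and asked about the converse. Let $\psi$ be continuous with $\psi(0)=0$ and $\psi(\xi)\le C\exp(|\xi|h(|\xi|))$, where $h\ge1$ is nondecreasing and $\int^\infty dt/h(t)=\infty$. We prove that $\psi$ satisfies the inequality if, and only if, it is the sum of the characteristic exponent of a symmetric L\'evy process and the cumulant generating function of another one. For $n\ge2$ the growth condition is exact: there is a counterexample for every $h$ with a convergent integral. It follows that a continuous solution vanishing at the origin is negative definite precisely when it grows subexponentially. We also characterize subspaces of $L_\alpha$ and intersection bodies by inequalities of this form, and find the exact growth threshold for Krein's theorem on the kernels $k(\xi+\eta)+k(\xi-\eta)$ in $\R^n$.
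\end{abstract}

\maketitle

\section{Introduction}

Take two independent random vectors $X,Y$ in $\R^n$ with the same law. For which functions $\psi$ is it always true that
\begin{equation}\label{ineq}
\E\,\psi(X-Y)\le \E\,\psi(X+Y)\,?
\end{equation}
Buja, Logan, Reeds and Shepp \cite{BLRS} proved \eqref{ineq} for the powers $|\xi|^\alpha$, $0<\alpha\le2$, of the Euclidean norm and for certain powers of $\ell_p$-norms. Lifshits, Schilling and Tyurin \cite{LST} extended it to all real continuous negative definite functions. In \cite[Remark 2.4]{LST} they asked whether, conversely, a continuous even solution of \eqref{ineq} with $\psi(0)=0$ has to be negative definite.

Taken literally, the question has a quick negative answer. If $\psi(\xi)=\cosh\ip\xi u-1$, then the right-hand side of \eqref{ineq} exceeds the left-hand side by $2(\E\sinh\ip Xu)^2$, say for bounded $X$. The real problem is therefore to describe the solutions. The natural candidates are the functions
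\begin{equation}\label{LK}
\psi(\xi)=\frac12\ip{Q\xi}{\xi}+\int\big(1-\cos\ip\xi u\big)\,\nu(du)+\int\big(\cosh\ip\xi u-1\big)\,\mu(du).
\end{equation}
We determine exactly how far this list is complete. Let $n\ge2$ and let $h\ge1$ be nondecreasing. Then \emph{all continuous solutions of \eqref{ineq} with $\psi(0)=0$ and $\psi(\xi)=O(e^{|\xi|h(|\xi|)})$ have the form \eqref{LK} if, and only if,}
\begin{equation}\label{T}
\int_0^\infty\frac{dt}{h(t)}=\infty .
\end{equation}
This is the condition which T\"acklind \cite{Tac} found for uniqueness in the Cauchy problem for the heat equation. It admits growth like $\exp(|\xi|^2\log|\xi|)$ and excludes $\exp(|\xi|^2\log^{1+\eps}|\xi|)$. In particular, the converse proposed in \cite{LST} is true for functions of subexponential growth.

For $n=1$ the problem belongs to classical analysis, and we claim no novelty there. The representation holds without growth restrictions by the work of Krein \cite{Kre}, and its uniqueness was studied by Vul \cite{Vul}; see also \cite{Cha} for the link with uniqueness classes of the Cauchy problem. In several variables there are representation theorems for related kernels, mostly for functions which are even in each variable separately and typically under a Gaussian growth bound, cf.\ \cite[Chapter II]{GV}, \cite[Chapter VIII]{Ber} and also \cite{Lop}. We are not aware of an earlier description of the solutions of \eqref{ineq} for $n\ge2$, or of an exact threshold for the \emph{existence} of a representation.

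Two features of our argument have models in the multidimensional moment problem. We need the growth condition in only $n-1$ directions, as in Nussbaum's theorem \cite{Nus}. Our counterexample starts from a nonnegative polynomial which is not a sum of squares, as in \cite{BCJ,Sch}. The main new points are a splitting of $\psi$ that requires growth control along a single line, and a construction that turns the algebraic obstruction into a function of arbitrary growth beyond \eqref{T}.

Section~\ref{s:main} contains the representation theorem and the answer to the question from \cite{LST}. In Section~\ref{s:norms} we turn to norms and to spherically symmetric functions. The counterexample is constructed in Section~\ref{s:counter}, and Section~\ref{s:krein} treats Krein's theorem in $\R^n$.

\section{Main result}\label{s:main}

Denote by $\I_n$ the set of continuous functions $\psi:\R^n\to\R$ with $\psi(0)=0$ which satisfy \eqref{ineq} for all i.i.d.\ $X,Y$ taking finitely many values. By Lemma~\ref{l:kernel} below, such functions satisfy \eqref{ineq} for all i.i.d.\ pairs.

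In \eqref{LK} it is always understood that $Q$ is a symmetric positive semidefinite matrix, that $\nu$ and $\mu$ are symmetric measures on $\R^n\setminus\{0\}$ integrating $\min\{|u|^2,1\}$, and that $\int_{|u|>1}e^{t|u|}\mu(du)<\infty$ for all $t$. The first two terms of \eqref{LK} form the characteristic exponent of a symmetric L\'evy process, and the third one is the cumulant generating function of another.

An even function with $\psi(0)=0$ is \emph{negative definite} if $\sum a_ja_k\psi(\xi_j-\xi_k)\le0$ for all real $a_j$ with $\sum a_j=0$. The L\'evy--Khintchine theorem says that the continuous functions of this kind are given by \eqref{LK} with $\mu=0$ and a unique pair $(Q,\nu)$.

A \emph{gauge} is a nondecreasing function $h:[0,\infty)\to[1,\infty)$. We say that $\psi$ has \emph{T\"acklind growth along} $\theta\in\R^n$ if
\begin{equation}\label{growth}
\psi(t\theta)\le Ce^{th(t)},\qquad t\ge0,
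\end{equation}
for some constant $C$ and some gauge $h$ satisfying \eqref{T}. Both may depend on $\theta$.

\begin{theorem}\label{t:main}
Every function of the form \eqref{LK} belongs to $\I_n$. Conversely, if $\psi\in\I_n$ has T\"acklind growth along $n-1$ linearly independent vectors, then $\psi$ is of the form \eqref{LK}. If it has T\"acklind growth along $n$ linearly independent vectors, then the triplet $(Q,\nu,\mu)$ is unique.
\end{theorem}

\begin{corollary}\label{c:converse}
Let $\theta_1,\dots,\theta_n$ be a basis of $\R^n$. A function $\psi\in\I_n$ is negative definite if, and only if,
\begin{equation}\label{subexp}
\liminf_{t\to\infty}\frac{\log(1+\psi(t\theta_j))}{t}=0,\qquad j=1,\dots,n.
\end{equation}
\end{corollary}

We will use two classical theorems. Note that $\cosh(t\sqrt\lambda)$ is entire in $\lambda$ and equals $\cos(t\sqrt{-\lambda})$ for $\lambda<0$.
\begin{itemize}
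\item[(K)] (Krein \cite{Kre}; see \cite[Chapter VIII]{Ber}.) If $k:\R\to\R$ is continuous and even and the kernel $k(s+t)+k(s-t)$ is positive definite, then $k(t)=\int_\R\cosh(t\sqrt\lambda)\,m(d\lambda)$ for some finite positive measure $m$. The integral converges absolutely for all $t$.
\item[(W)] (Bernstein, Widder, Devinatz; see \cite[Chapter VI]{Wid}, \cite{Dev}, \cite[Section 6.5]{BCR}.) If $f$ is a real continuous function on $\R^n$, or on $(0,\infty)$, and the kernel $f(\xi+\eta)$ is positive definite, then $f(\xi)=\int e^{\ip\xi u}\rho(du)$ for a unique positive measure $\rho$ on $\R^n$, respectively on $\R$.
\end{itemize}

The first lemma is essentially the observation made in \cite[Remark 2.4]{LST}.

\begin{lemma}\label{l:kernel}
A continuous function $\psi$ with $\psi(0)=0$ belongs to $\I_n$ if, and only if, it is even and $K^\psi(\xi,\eta)=\psi(\xi+\eta)-\psi(\xi-\eta)$ is positive definite. In this case $\psi\ge0$, and \eqref{ineq} holds in $[0,\infty]$ for all i.i.d.\ $X,Y$.
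\end{lemma}

\begin{proof}
Let $\psi\in\I_n$. If $X=\pm\xi/2$ with probabilities $\frac12\pm\eps$, then \eqref{ineq} reads
$$\eps\big(\psi(\xi)-\psi(-\xi)\big)+2\eps^2\big(\psi(\xi)+\psi(-\xi)\big)\ge0,\qquad|\eps|\le\tfrac12 .$$
Hence $\psi$ is even and nonnegative, and $K^\psi$ is odd in each variable. Given real $a_j$ with $\sum|a_j|=1$, let $X=\operatorname{sgn}(a_j)\xi_j$ with probability $|a_j|$. Then $\sum a_ja_kK^\psi(\xi_j,\xi_k)=\E K^\psi(X,Y)\ge0$. The opposite implication is clear. Inequality \eqref{ineq} passes to bounded $X$ by uniform approximation, and to arbitrary $X$ by conditioning on $|X|\le r$ and monotone convergence.
\end{proof}

It is convenient to rewrite this algebraically. Consider the real algebra spanned by the functions $z\mapsto e^{\ip\xi z}$, $\xi\in\R^n$, and put
$$s_\xi=\sinh\ip\xi\cdot,\qquad c_\xi=\cosh\ip\xi\cdot .$$
The algebra equals $\R\oplus\A\oplus\Od$. Here $\Od=\operatorname{span}\{s_\xi\}$ consists of the odd elements, and $\A=\operatorname{span}\{c_\xi-1\}$ of the even elements vanishing at the origin. Since $c_\xi-1=2s_{\xi/2}^2$, the squares of odd elements span $\A$.

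A function $\psi$ defines a linear functional on this algebra by $L_\psi(e^{\ip\xi\cdot})=\psi(\xi)$. Suppose that $\psi$ is even and $\psi(0)=0$. Then $L_\psi$ vanishes on $\R\oplus\Od$, and $K^\psi(\xi,\eta)=2L_\psi(s_\xi s_\eta)$. Thus $K^\psi$ is positive definite exactly when
\begin{equation}\label{pos}
L_\psi(F^2)\ge0\qquad\text{for all }F\in\Od .
\end{equation}
If $\psi=\psi_1+\psi_2$, where both summands are even, vanish at $0$ and satisfy \eqref{pos}, then the triangle inequality for the seminorm $L_{\psi_1}(F^2)^{1/2}$ gives
\begin{equation}\label{modulus}
\begin{split}
\big|\sqrt{\psi_1(2\xi)}-\sqrt{\psi_1(2\eta)}\big|^2&\le2L_\psi\big((s_\xi-s_\eta)^2\big)\\
&=\psi(2\xi)+\psi(2\eta)-2\psi(\xi+\eta)+2\psi(\xi-\eta).
\end{split}
\end{equation}
So the summands inherit continuity from $\psi$.

\begin{lemma}\label{l:split}
Let $\psi_-,\psi_+$ be continuous even functions vanishing at $0$ such that
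\begin{equation}\label{two}
\sum_{j,k}a_ja_k\,\psi_-(\xi_j-\xi_k)\le0\le\sum_{j,k}a_ja_k\,\psi_+(\xi_j+\xi_k)\qquad\text{whenever }\sum_ja_j=0 .
\end{equation}
Then $\psi_-+\psi_+$ is of the form \eqref{LK}.
\end{lemma}

\begin{proof}
The function $\psi_-$ is negative definite. By Schoenberg's lemma \cite[Theorem 3.2.2]{BCR}, the second inequality makes the kernels $\exp(\tau\psi_+(\xi+\eta))$, $\tau>0$, positive definite. By (W), each $e^{\tau\psi_+}$ is the moment generating function of a symmetric probability law. The law with $\tau=1$ is therefore infinitely divisible and has all exponential moments. By \cite[Theorem 25.17]{Sat}, its L\'evy measure has all exponential moments outside the unit ball, and its cumulant generating function $\psi_+$ is given by \eqref{LK} with $\nu=0$.
\end{proof}

For a gauge $h$, let $g(y)\in[0,\infty]$ be the length of the interval $\{t\ge0:h(t)\le y\}$. Then $g=0$ on $[0,1)$ and, by Fubini's theorem,
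\begin{equation}\label{g}
\int_1^\infty\frac{g(y)}{y^2}\,dy=\int_0^\infty\frac{dt}{h(t)} .
\end{equation}
Let $\M_h$ be the set of finite signed measures $m$ on $\R$ such that, for some $C\ge1$,
$$\int|\cosh(t\sqrt\lambda)|\,|m|(d\lambda)\le C\exp\big(Ct\,h(Ct)\big),\qquad t\ge0 .$$
This is a vector space. It is stable under multiplication by $\cosh(a\sqrt\lambda)$, $a\in\R$, because $4|\cosh(a\sqrt\lambda)\cosh(t\sqrt\lambda)|\le2+\cosh(2a\sqrt\lambda)+\cosh(2t\sqrt\lambda)$. The next lemma is a uniqueness theorem of Vul's type; we prove it in the form that we need.

\begin{lemma}\label{l:unique}
Let $h$ satisfy \eqref{T}. If $m\in\M_h$ and $\int\cosh(t\sqrt\lambda)\,m(d\lambda)=0$ for all $t\ge0$, then $m=0$.
\end{lemma}

\begin{proof}
The gauge $Ch(Ct)$ also satisfies \eqref{T}, so we may assume that the bound in the definition of $\M_h$ is $Ce^{th(t)}$. The function $S(w)=\int(\lambda-w)^{-1}m(d\lambda)$ is holomorphic for $\Im w>0$ and bounded for $\Im w\ge1$. Integrating the identity
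$$\frac{\cosh(t\sqrt\lambda)-\cosh(t\sqrt w)}{\lambda-w}=\int_0^t\frac{\sinh((t-s)\sqrt w)}{\sqrt w}\,\cosh(s\sqrt\lambda)\,ds$$
with respect to $m$, we get
$$S(w)\cosh(t\sqrt w)=\int\frac{\cosh(t\sqrt\lambda)}{\lambda-w}\,m(d\lambda).$$
For $w=x+i$, $x>0$, we have $\Re\sqrt w\ge\sqrt x$, hence $2|\cosh(t\sqrt w)|+1\ge e^{t\sqrt x}$. It follows that $|S(x+i)|\le C'\exp(th(t)-t\sqrt x)$ for all $t\ge0$. Since $h(t)\le\sqrt x/2$ for $t<g(\sqrt x/2)$,
$$\log|S(x+i)|\le\log C'-\tfrac12\sqrt x\;g(\sqrt x/2),\qquad x>0 .$$
Substituting $x=4y^2$ and using \eqref{g}, we find $\int_\R\log|S(x+i)|\,(1+x^2)^{-1}dx=-\infty$. A bounded holomorphic function in a half-plane with this property vanishes identically. The Stieltjes inversion formula now gives $m=0$.
\end{proof}

The following proposition is the core of the proof. It shows that growth control on one line yields the representation, up to a summand which is constant in the direction of that line.

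\begin{proposition}\label{p:line}
Let $\psi\in\I_n$ have T\"acklind growth along $\theta\ne0$. Then $\psi=\psi_1+\psi_2$, where $\psi_1$ is of the form \eqref{LK}, $\psi_2\in\I_n$, and $\psi_2(\xi+t\theta)=\psi_2(\xi)$ for all $\xi$ and $t$.
\end{proposition}

\begin{proof}
Write $L=L_\psi$ and let $h$ be the gauge from \eqref{growth}.

\emph{Step 1: a growth estimate.} For $F\in\Od$ put $k_F(t)=L(F^2c_{t\theta})$. This function is continuous and even. The kernel $k_F(s+t)+k_F(s-t)=2L(Fc_{s\theta}\cdot Fc_{t\theta})$ is positive definite by \eqref{pos}, so (K) provides a positive measure $m_F$ representing $k_F$.

To bound $k_F$ we use the identity
$$p^2+q^2+p^6+q^6-4p^2q^2=p^2(1-q^2)^2+q^2(1-p^2)^2+(p^2+q^2)(p^2-q^2)^2 .$$
For $p,q\in\Od$ its right-hand side is a sum of four squares of odd elements, so that $4L(p^2q^2)\le L(p^2+p^6)+L(q^2+q^6)$. Take $p=F$ and $q=s_{t\theta/2}$. Then $k_F(t)=L(p^2)+2L(p^2q^2)$, while
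$$L(q^2)=\tfrac12\psi(t\theta),\qquad L(q^6)=\tfrac1{32}\big(\psi(3t\theta)-6\psi(2t\theta)+15\psi(t\theta)\big).$$
Consequently $k_F(t)\le C_F+\psi(t\theta)+\psi(3t\theta)$. Since
$$\int|\cosh(t\sqrt\lambda)|\,m_F(d\lambda)\le k_F(t)+2k_F(0),$$
every positive measure representing $k_F$ lies in $\M_h$.

\emph{Step 2: splitting.} The squares of odd elements span $\A$. By Step 1 and Lemma~\ref{l:unique}, for every $G\in\A$ there is a unique $m[G]\in\M_h$ with
$$L(Gc_{t\theta})=\int\cosh(t\sqrt\lambda)\,m[G](d\lambda),\qquad t\in\R .$$
The map $G\mapsto m[G]$ is linear, and $m[F^2]\ge0$ for $F\in\Od$. Uniqueness and the product formula for $\cosh$ give
\begin{equation}\label{mult}
m[Gc_{a\theta}]=\cosh(a\sqrt\lambda)\,m[G],\quad\text{hence}\quad m[Gs_{a\theta}^2]=\sinh^2(a\sqrt\lambda)\,m[G].
\end{equation}
Let $L_-(G)$, $L_0(G)$, $L_+(G)$ be the masses which $m[G]$ gives to $(-\infty,0)$, $\{0\}$, $(0,\infty)$, and extend these functionals by zero to $\R\oplus\Od$. They satisfy \eqref{pos} and add up to $L$. The corresponding even functions $\psi_-,\psi_0,\psi_+$ add up to $\psi$ and are continuous by \eqref{modulus}.

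\emph{Step 3: the functions $\psi_\pm$.} If $H\in\A$, then $Hs_{a\theta}$ is odd, and \eqref{mult} shows that
$$\sinh^2(a\sqrt\lambda)\,m[H^2]\ge0,\qquad a>0 .$$
The factor $\sinh^2(a\sqrt\lambda)$ is positive on $(0,\infty)$ and negative on $(-\pi^2/a^2,0)$. As $a$ is arbitrary, $L_-(H^2)\le0\le L_+(H^2)$. If $\sum a_j=0$, we can write $\sum a_je^{\ip{\xi_j}\cdot}=H+F$ with $H\in\A$ and $F\in\Od$. Then
\begin{align*}
\sum a_ja_k\,\psi_-(\xi_j-\xi_k)&=L_-(H^2)-L_-(F^2)\le0,\\
\sum a_ja_k\,\psi_+(\xi_j+\xi_k)&=L_+(H^2)+L_+(F^2)\ge0 .
\end{align*}
By Lemma~\ref{l:split}, $\psi_-+\psi_+$ is of the form \eqref{LK}.

\emph{Step 4: the function $\psi_0$.} Divide $\Od$ by the null space of the form $L_0(FF')$, and let $v(\xi)$ be the class of $s_\xi$ in the resulting inner product space. The map $v$ is continuous, since $L_0(F^2)\le L(F^2)$, and
$$K^{\psi_0}(\xi,\eta)=2\big(v(\xi),v(\eta)\big),\qquad\psi_0(\xi)=2|v(\xi/2)|^2 .$$
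By \eqref{mult}, $L_0(G(c_{a\theta}-1))=L_0(Gs_{a\theta}^2)=0$ for $G\in\A$. Therefore $s_\xi(c_{t\theta}-1)$ and $s_{t\theta}(c_\xi-1)$ are null vectors. Their sum is $s_{\xi+t\theta}-s_\xi-s_{t\theta}$, so $v(\xi+t\theta)=v(\xi)+v(t\theta)$. In particular $t\mapsto v(t\theta)$ is additive and continuous, whence
\begin{equation}\label{v}
v(\xi+t\theta)=v(\xi)+t\,v(\theta).
\end{equation}
Put $\ell(\xi)=(v(\xi),v(\theta))/|v(\theta)|$, with $\ell=0$ if $v(\theta)=0$. We have
$$\big(v(\xi+\eta)+v(\xi-\eta)-2v(\xi),\,v(\theta)\big)=2L_0\big(s_\xi\cdot s_\theta(c_\eta-1)\big)=0 .$$
Thus $\ell$ is a continuous solution of Jensen's equation with $\ell(0)=0$, i.e.\ it is linear. Let $v^\perp(\xi)$ be the component of $v(\xi)$ orthogonal to $v(\theta)$, and set
$$\psi_2(\xi)=\psi_0(\xi)-\tfrac12\ell(\xi)^2=2|v^\perp(\xi/2)|^2 .$$
By \eqref{v}, $\psi_2$ is constant in the direction $\theta$. Its kernel $2(v^\perp(\xi),v^\perp(\eta))$ is positive definite. We finish by taking $\psi_1=\psi_-+\psi_++\frac12\ell^2$.
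\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:main}]
If $\psi$ is given by \eqref{LK}, then
$$\tfrac12K^\psi(\xi,\eta)=\ip{Q\xi}\eta+\int\sin\ip\xi u\sin\ip\eta u\,\nu(du)+\int\sinh\ip\xi u\sinh\ip\eta u\,\mu(du),$$
which is positive definite. Hence $\psi\in\I_n$.

We prove the converse by induction on $n$. Let $\psi\in\I_1$. Take i.i.d.\ symmetric variables $Z_j,Z_j'$ with a smooth density supported in $[-1/j,1/j]$, and put
$$\psi_j(t)=\E\,\psi(t+Z_j+Z_j')-\E\,\psi(Z_j+Z_j').$$
These smooth functions converge to $\psi$ locally uniformly. Applying \eqref{ineq} to the independent sums $X+Z_j$ and $Y+Z_j'$ shows that $\psi_j\in\I_1$. The kernel $\partial_s\partial_tK^{\psi_j}(s,t)=\psi_j''(s+t)+\psi_j''(s-t)$ is positive definite, and (K) gives
$$\psi_j(t)=\int\frac{\cosh(t\sqrt\lambda)-1}{\lambda}\,m_j(d\lambda),\qquad m_j\ge0 .$$
The integrals over $\lambda\le0$ and $\lambda>0$ define functions $\psi_{j,-},\psi_{j,+}\in\I_1$ which satisfy \eqref{two}. By \eqref{modulus} they are locally bounded and equicontinuous, uniformly in $j$. We pass to a convergent subsequence and apply Lemma~\ref{l:split}.

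Now let $n\ge2$, and let $\psi$ have T\"acklind growth along the independent vectors $\theta_1,\dots,\theta_{n-1}$. Apply Proposition~\ref{p:line} with $\theta=\theta_1$. The function $\psi_2$ defines an element of $\I_{n-1}$ on $\R^n/\R\theta_1$. Since $\psi_2\le\psi$, it has T\"acklind growth along the images of $\theta_2,\dots,\theta_{n-1}$. By induction $\psi_2$, and hence $\psi$, is of the form \eqref{LK}.

For uniqueness, let $(Q,\nu,\mu)$ be any triplet for $\psi$, and let $\theta$ be a direction of T\"acklind growth. With $G=c_\xi-1=2s_{\xi/2}^2$,
\begin{align*}
L_\psi(Gc_{t\theta})=\tfrac12\ip{Q\xi}\xi&+\int\cos(t\ip\theta u)\big(1-\cos\ip\xi u\big)\,\nu(du)\\
&+\int\cosh(t\ip\theta u)\big(\cosh\ip\xi u-1\big)\,\mu(du).
\end{align*}
The substitutions $\lambda=\mp\ip\theta u^2$ turn this into a representation by a positive measure, which equals $m[G]$ by Steps 1 and 2 above. Its mass on $(0,\infty)$ is
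$$\int_{\ip\theta u\ne0}\big(\cosh\ip\xi u-1\big)\,\mu(du)=\psi_+(\xi),$$
and $\psi_+$ depends only on $\psi$ and $\theta$. We continue analytically to imaginary $\xi$ and use uniqueness in the L\'evy--Khintchine theorem. This determines $\mu$ on $\{\ip\theta u\ne0\}$. When $\theta$ runs through a basis, these sets cover $\R^n\setminus\{0\}$. So $\mu$ is unique, and then so are $Q$ and $\nu$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{c:converse}]
Continuous negative definite functions grow at most quadratically, so \eqref{subexp} is necessary. For sufficiency, note that if $\mu\{\ip\theta u\ne0\}>0$ in \eqref{LK}, then $\psi(t\theta)\ge c(\cosh\delta t-1)$ for some $c,\delta>0$. Each function $t\mapsto\psi(t\theta_j)$ lies in $\I_1$ and so has a representation \eqref{LK}. By \eqref{subexp} its last term vanishes, and thus $\psi(t\theta_j)=O(t^2)$. Now Theorem~\ref{t:main} applies to $\psi$ itself, and the same lower bound shows that $\mu=0$.
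\end{proof}

\section{A relation to norms and Bernstein functions}\label{s:norms}

It is known that $\E\|X-Y\|\le\E\|X+Y\|$ holds in subspaces of $L_1$ and fails for certain norms in dimension $n\ge3$; see \cite{BLRS} and \cite{Pin}, where examples of W.\,B.~Johnson are given. Negative powers of the Euclidean norm were treated by Gao, cf.\ \cite[Section 7.2]{LM}. Corollary~\ref{c:converse} shows which norms satisfy these inequalities.

\begin{corollary}\label{c:norms}
Let $\|\cdot\|$ be a norm on $\R^n$.

\textup{(a)} Let $0<\alpha\le2$. Then $\E\|X-Y\|^\alpha\le\E\|X+Y\|^\alpha$ for all i.i.d.\ $X,Y$ if, and only if, $(\R^n,\|\cdot\|)$ embeds linearly and isometrically into $L_\alpha$.

\textup{(b)} Let $0<\gamma<n$. Then $\E\|X+Y\|^{-\gamma}\le\E\|X-Y\|^{-\gamma}$ for all i.i.d.\ $X,Y$ with a smooth compactly supported density if, and only if, $\|\cdot\|^{-\gamma}$ is a positive definite distribution. For $\gamma=1$ this means that the unit ball is an intersection body.
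\end{corollary}

\begin{proof}
(a) By Theorem~\ref{t:main} and Corollary~\ref{c:converse}, the inequality holds exactly when $\|\cdot\|^\alpha$ is negative definite. This is equivalent to embeddability into $L_\alpha$; see \cite{BDK} and \cite[Chapter 6]{Kol}.

(b) Put $f=\|\cdot\|^{-\gamma}$. If $p$ is the odd part of the density of $X$, then
$$\E f(X-Y)-\E f(X+Y)=2\iint f(\xi-\eta)\,p(\xi)\,p(\eta)\,d\xi\,d\eta,$$
which proves sufficiency.

Conversely, assume the inequality. Let $\rho$ be an even smooth compactly supported density. The function $f_\rho=f*\rho*\rho$ is continuous and vanishes at infinity. Adding independent summands with density $\rho$ to $X$ and $Y$, we see that $f_\rho(0)-f_\rho\in\I_n$. This function is bounded, hence negative definite. Given any real $a_j$ and points $\xi_j$, use the weights $a_j$ at $\xi_j$ and $-a_j$ at $\xi_j+\zeta$, and let $\zeta\to\infty$. We obtain $\sum a_ja_kf_\rho(\xi_j-\xi_k)\ge0$. Letting $\rho$ shrink to the origin shows that $f$ is positive definite. The last assertion is Koldobsky's characterization of intersection bodies \cite[Chapter 4]{Kol}.
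\end{proof}

All origin-symmetric convex bodies in $\R^n$ are intersection bodies exactly when $n\le4$, see \cite[Chapter 4]{Kol}. So the inequality in (b) with $\gamma=1$ holds for every norm in dimensions $2,3,4$, and fails for some norm in each dimension $n\ge5$.

For spherically symmetric functions which solve \eqref{ineq} in all dimensions, no growth condition is needed.

\begin{theorem}\label{t:radial}
Let $f:[0,\infty)\to\R$ be continuous with $f(0)=0$. Then $\xi\mapsto f(|\xi|^2)$ belongs to $\I_n$ for every $n$ if, and only if, there is a positive measure $\rho$ on $\R$ such that
$$f(r)=\int_\R\frac{e^{sr}-1}{s}\,\rho(ds),\qquad r\ge0,$$
where the integrand equals $r$ at $s=0$.
\end{theorem}

Bernstein functions correspond to measures $\rho$ carried by $(-\infty,0]$.

\begin{proof}
For such $f$ the kernel of $f(|\cdot|^2)$ is $2\int e^{s|\xi|^2+s|\eta|^2}s^{-1}\sinh(2s\ip\xi\eta)\,\rho(ds)$. It is positive definite, since $s^{-1}\sinh(2sx)$ is a power series in $x$ with nonnegative coefficients.

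Conversely, fix $\delta>0$ and finitely many $r_j>0$, $a_j\in\R$. Take orthonormal vectors $e_0$ and $e_{j,l}$, $1\le l\le N$, and give the point $\frac12\sqrt\delta\,e_0+\sqrt{r_j}\,e_{j,l}$ the weight $a_j/N$. At two distinct points the kernel equals $f(r_j+r_k+\delta)-f(r_j+r_k)$, and the diagonal contributes $O(1/N)$ to the quadratic form. Letting $N\to\infty$ and using (W), we get
$$f(r+\delta)-f(r)=\int e^{sr}\rho_\delta(ds),\qquad r>0 .$$
Define $\rho$ by $\rho_1=s^{-1}(e^s-1)\rho$. Telescoping and uniqueness in (W) give $\rho_1=\sum_{j=0}^{N-1}e^{sj/N}\rho_{1/N}$, i.e.\ $\rho_{1/N}=s^{-1}(e^{s/N}-1)\rho$. Hence $f(b)-f(a)=\int_a^b\int e^{sr}\rho(ds)\,dr$ for rational $0<a<b$. By continuity and monotone convergence this extends to $a=0$ and all $b>0$.
\end{proof}

\section{A counterexample}\label{s:counter}

We now show that the growth condition in Theorem~\ref{t:main} cannot be relaxed.

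\begin{theorem}\label{t:counter}
Let $h$ be any gauge with $\int_0^\infty dt/h(t)<\infty$.

\textup{(a)} For every $n\ge2$ there is a smooth $\psi\in\I_n$ with $\psi(\xi)\le Ce^{|\xi|h(|\xi|)}$ which is not of the form \eqref{LK}.

\textup{(b)} For every $n\ge1$ there is a smooth $\psi\in\I_n$ with the same bound which has two different representations \eqref{LK}.
\end{theorem}

The function in (a) will depend on two coordinates only, and the one in (b) on a single coordinate. So the numbers $n-1$ and $n$ in Theorem~\ref{t:main} are optimal as well.

For (a) we first find a polynomial which is incompatible with \eqref{LK} and satisfies \eqref{pos} up to an error involving only higher Taylor coefficients of $F$. Then we absorb the error by adding a solution of \eqref{ineq} whose low derivatives at the origin are very small. This solution comes from a uniform version of Krein's logarithmic integral criterion for indeterminate moment problems.

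\begin{lemma}\label{l:log}
Let $V:\R\to[0,\infty)$ be measurable, with $V=0$ on $(-\infty,2)$ and $\int_2^\infty V(\lambda)\lambda^{-2}d\lambda\le1$. Put $U(\lambda)=\sqrt{|\lambda|}+V(\lambda)$. If $f(w)=\sum a_kw^k$ is entire and $|f(w)|\le Be^{B\sqrt{|w|}}$ for some $B$, then
$$|a_k|^2\le C_0\int_\R|f(\lambda)|^2e^{-U(\lambda)}\,d\lambda,\qquad k\ge0,$$
where $C_0$ is an absolute constant.
\end{lemma}

\begin{proof}
Denote the integral by $J$; we may assume $0<J<\infty$. Let $|w|=1$, $w\notin\R$. The Poisson kernel $p_w(\lambda)=|\Im w|/(\pi|\lambda-w|^2)$ is a probability density bounded by $1/|\Im w|$, and by $2\lambda^{-2}$ for $|\lambda|\ge2$. Hence $\int Up_w\,d\lambda\le C_1$ with an absolute constant $C_1$. The function $f$ has exponential type zero and a convergent logarithmic integral, so $\log|f|$ is majorized by its Poisson integral in both half-planes \cite[Chapter III]{Koo}. By Jensen's inequality,
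$$\log|f(w)|^2\le C_1+\int\log\big(|f|^2e^{-U}\big)\,p_w\,d\lambda\le C_1+\log\frac{J}{|\Im w|}.$$
Since $|\Im w|^{-1/2}$ is integrable over the unit circle, Cauchy's formula for $a_k$ completes the proof.
\end{proof}

\begin{lemma}\label{l:block}
Let $h$ be as in Theorem~\ref{t:counter}. For each $R\ge1$ there is a smooth function $\phi=\phi_R$ on $\R$, of the form \eqref{LK} with $Q=0$, such that
\begin{itemize}
\item[(i)] $\phi(t)+|\phi''(t)|\le C_R\,e^{|t|h(|t|)}$;
\item[(ii)] $|\phi^{(j)}(0)|\le C/R$ for $0\le j\le10$, with an absolute constant $C$;
\item[(iii)] $L_\phi(F^2)\ge C_0^{-1}R^{2k-11}b_k^2$ for all $F(z)=\sum_jb_jz^j$ in $\Od$ and all odd $k$.
\end{itemize}
\end{lemma}

\begin{proof}
The function $g$ from \eqref{g} is now finite, and $\int_1^\infty g(y)y^{-2}dy<\infty$. If $h(t)\le y$, then $t\le g(y)$. Therefore
\begin{equation}\label{young}
ty\le th(t)+yg(y),\qquad t,y\ge0 .
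\end{equation}
Put $V(\lambda)=R\sqrt\lambda\,g(R\sqrt\lambda)$ for $\lambda\ge\lambda_0$ and $V(\lambda)=0$ otherwise. The substitution $y=R\sqrt\lambda$ shows that $V$ satisfies the hypothesis of Lemma~\ref{l:log} once $\lambda_0=\lambda_0(R)\ge2$ is large enough. Define
$$\phi(t)=R^{-11}\int_\R\frac{\cosh(Rt\sqrt\lambda)-1}{\lambda}\,e^{-U(\lambda)}\,d\lambda .$$
By \eqref{young}, $|\cosh(Rt\sqrt\lambda)|e^{-V(\lambda)}\le C_R\,e^{th(t)}$ for $t\ge0$ and all real $\lambda$. The remaining factor $e^{-\sqrt{|\lambda|}}$ allows us to differentiate under the integral any number of times. This also gives (i) for $\phi''$. The bound for $\phi$ follows by integrating twice, as $\int_0^te^{sh(s)}ds\le e^{th(t)}$. The substitution $u=\pm R\sqrt{|\lambda|}$ brings $\phi$ to the form \eqref{LK} with $Q=0$.

The function $\phi$ is even and $\phi^{(2j)}(0)=R^{2j-11}\int\lambda^{j-1}e^{-U(\lambda)}d\lambda$ for $j\ge1$. Since $U(\lambda)\ge\sqrt{|\lambda|}$, we get (ii). Finally, for $F\in\Od$ the square $F^2$ is a linear combination of functions $c_t-1$, and so
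$$L_\phi(F^2)=R^{-11}\int_\R f(\lambda)^2e^{-U(\lambda)}d\lambda,\qquad f(w)=\frac{F(R\sqrt w)}{\sqrt w}=\sum_{j\ge0}b_{2j+1}R^{2j+1}w^j .$$
The entire function $f$ is real on $\R$ and satisfies the growth bound of Lemma~\ref{l:log}, which yields (iii).
\end{proof}

The algebraic obstruction is a variant of Motzkin's polynomial,
$$M(z)=z_1^2\,\big(1+z_2^4+z_1^6z_2^2-3z_1^2z_2^2\big).$$
The second factor is nonnegative on $\R^2$ by the arithmetic-geometric mean inequality. All monomials of $M$ have degree $2$, $6$ or $10$, so $M(iu)=-M(u)$. Let $\mathcal P$ be the space of even real polynomials in two variables of degree at most $10$ which vanish at the origin.

\begin{lemma}\label{l:functional}
There is a linear functional $\Lambda$ on $\mathcal P$ such that $\Lambda(M)<0$ and $\Lambda(p^2)>0$ for every odd polynomial $p\ne0$ of degree at most $5$.
\end{lemma}

\begin{proof}
Let $\Sigma\subset\mathcal P$ be the cone of sums of squares of odd polynomials of degree at most $5$. It is the image of the cone of positive semidefinite Gram matrices under a linear map which annihilates no nonzero element of that cone. Hence $\Sigma$ is closed.

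Suppose that $M=\sum p_j^2$ with odd $p_j$. The exponents occurring in $p_j$ lie in one half of the Newton polygon of $M$, see \cite{Rez}. This is the triangle with vertices $(1,0)$, $(1,2)$, $(4,1)$. Its lattice points of odd degree are the three vertices and $(2,1)$. The only way to write $(4,2)$ as a sum of two of these points is $(2,1)+(2,1)$. So the coefficient of $z_1^4z_2^2$ in $\sum p_j^2$ is nonnegative, whereas in $M$ it equals $-3$.

Thus $M\notin\Sigma$, and some linear functional is nonnegative on $\Sigma$ and negative at $M$. Add to it a small positive multiple of the integral over the unit disc.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:counter}]
(a) Let $n=2$. With $\Lambda$ from Lemma~\ref{l:functional} and $\phi=\phi_R$ from Lemma~\ref{l:block}, define
\begin{equation}\label{example}
\psi=P+\Phi,\qquad P(\xi)=\sum_{z^\beta\in\mathcal P}\Lambda(z^\beta)\frac{\xi^\beta}{\beta!},\qquad\Phi(\xi)=\int_{S^1}\phi(\ip\xi\omega)\,d\omega .
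\end{equation}
This function is smooth and even, vanishes at $0$, and obeys the required bound by (i).

Let us check \eqref{pos}. Expand $F\in\Od$ into homogeneous polynomials, $F=F_1+F_3+\cdots$, and put
$$p=F_1+F_3+F_5,\qquad D^2=\int_{S^1}\big(F_7(\omega)^2+F_9(\omega)^2\big)\,d\omega .$$
For $G\in\A$, the number $L_P(G)$ is the value of $\Lambda$ at the Taylor polynomial of $G$ of degree $10$. Both $\Lambda(p^2)^{1/2}$ and $D$ are norms on finite-dimensional spaces, so
\begin{align*}
L_P(F^2)&=\Lambda(p^2)+2\Lambda(F_1F_7+F_3F_7+F_1F_9)\\
&\ge\Lambda(p^2)-2C_2\,\Lambda(p^2)^{1/2}D\ \ge\ -C_2^2D^2,
\end{align*}
where $C_2$ depends only on $\Lambda$. On the other hand, the function $F^\omega(t)=F(t\omega)$ of one variable has the Taylor coefficients $F_k(\omega)$. Using (iii) with $k=7$ and $k=9$,
$$L_\Phi(F^2)=\int_{S^1}L_\phi\big((F^\omega)^2\big)\,d\omega\ge\frac{R^3}{2C_0}\,D^2 .$$
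Hence $\psi\in\I_2$ for all large $R$. By (ii) we can fix $R$ so large that also
\begin{equation}\label{negative}
M(\partial)\psi(0)=\Lambda(M)+O(1/R)<0 .
\end{equation}
For $n>2$ we regard $\psi$ and $M$ as functions of the first two coordinates. Then $\psi\in\I_n$, and \eqref{negative} remains true.

Suppose that $\psi$ has a representation \eqref{LK}. The integral with respect to $\mu$ is an entire function, and so is the integral with respect to $\nu$ over $|u|\le1$. Therefore the restriction of $\nu$ to $|u|>1$ has a smooth Fourier transform, and hence moments of all orders. We may differentiate under the integrals. Since $-M(iu)=M(u)\ge0$, we obtain
$$M(\partial)\psi(0)=Q_{11}+\int M(u)\,\nu(du)+\int M(u)\,\mu(du)\ge0,$$
which contradicts \eqref{negative}.

(b) Take $\phi=\phi_1$. The functional associated with $t^2/2$ sends $F^2$ to $b_1^2$. So (iii) with $k=1$ shows that $\phi(t)-t^2/(2C_0)$ belongs to $\I_1$, and by Theorem~\ref{t:main} this function is of the form \eqref{LK}. Thus $\phi$ has a representation with $Q\ge1/C_0$ besides the one with $Q=0$. In $\R^n$ use $\psi(\xi)=\phi(\xi_1)$.
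\end{proof}

\section{Relation to Krein's theorem}\label{s:krein}

Theorem (K) needs no growth assumption. Our arguments show that this is special to the line, and they give the exact condition in higher dimensions.

\begin{theorem}\label{t:krein}
Let $n\ge2$ and let $h$ be a gauge. Condition \eqref{T} is necessary and sufficient for the following statement. Every continuous even $k:\R^n\to\R$ with $k(\xi)=O(e^{|\xi|h(|\xi|)})$, for which the kernel $k(\xi+\eta)+k(\xi-\eta)$ is positive definite, has the form
\begin{equation}\label{krein}
k(\xi)=\int\cos\ip\xi u\,\nu(du)+\int\cosh\ip\xi u\,\mu(du)
\end{equation}
with finite positive measures $\nu,\mu$ on $\R^n$.
\end{theorem}

\begin{proof}
Suppose that \eqref{T} fails, and let $k=\partial_1^2\psi$ with $\psi$ from \eqref{example}. The kernel $k(\xi+\eta)+k(\xi-\eta)=\partial_{\xi_1}\partial_{\eta_1}K^\psi(\xi,\eta)$ is positive definite, and $k$ obeys the bound by Lemma~\ref{l:block}(i). The polynomial $M_0=M/z_1^2$ satisfies $M_0(iu)=M_0(u)\ge0$. As $k$ is smooth, \eqref{krein} would imply $M(\partial)\psi(0)=M_0(\partial)k(0)=\int M_0\,d(\nu+\mu)\ge0$, contrary to \eqref{negative}.

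Now assume \eqref{T}. Let $\theta$ be the last coordinate vector, $L=L_k$ and $\B=\R\oplus\A$. The hypothesis says that $L(H^2)\ge0$ for $H\in\B$, and these squares span $\B$. For $H\in\B$, Theorem (K) applies to the function
$$t\mapsto L(H^2c_{t\theta})\le\tfrac12L(H^4+c_{t\theta}^2)\le C_H+|k(2t\theta)| .$$
As in Step 2 of the proof of Proposition~\ref{p:line}, Lemma~\ref{l:unique} yields a linear map $m:\B\to\M_h$ which satisfies \eqref{mult} and $m[H^2]\ge0$. Splitting the measures at $\lambda=0$ gives $L=L_-+L_0+L_+$ and $k=k_-+k_0+k_+$, where all three functionals vanish on $\Od$. Each summand $k_\bullet$ is continuous, because $|k_\bullet(\xi)-k_\bullet(\eta)|^2\le k(0)L((c_\xi-c_\eta)^2)$ by the Cauchy--Schwarz inequality.

For $F\in\Od$ we have $Fs_{a\theta}\in\B$, so the argument of Step 3 gives $L_-(F^2)\le0\le L_+(F^2)$. Writing $\sum a_je^{\ip{\xi_j}\cdot}=H+F$ with $H\in\B$ and $F\in\Od$, we see that the kernels $k_-(\xi-\eta)$ and $k_+(\xi+\eta)$ are positive definite. By Bochner's theorem and (W), $k_-+k_+$ has the form \eqref{krein}.

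Finally, $c_{\xi+t\theta}-c_\xi=c_\xi(c_{t\theta}-1)+s_\xi s_{t\theta}$, and by \eqref{mult} $L_0$ annihilates the squares of both terms on the right. By the Cauchy--Schwarz inequality, $k_0$ does not depend on the last coordinate. Moreover $-k(0)\le k_0\le k+k(0)$, since $k_0(2\xi)+k_0(0)=2L_0(c_\xi^2)\ge0$, $k_+\ge0$ and $k_-\ge-k(0)$. So $k_0$ satisfies the hypotheses on $\R^{n-1}$ with the same gauge. After $n$ such steps only a nonnegative constant is left, and \eqref{krein} follows.
\end{proof}

\end{document}
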